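# The Statistical Price of Conflict Aversion in Tabular Constrained Multi-Objective Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Conflict-averse methods for constrained multi-objective reinforcement learning try to improve a policy without lowering any objective or violating a safety constraint. We determine what this requirement costs, for any algorithm, when the environment is learned from samples. We study tabular episodic problems in which the preference is a concave, strictly increasing utility, and the initial policy is exploratory, strictly safe, and strictly dominated by an optimal policy.

With one objective, regret $\tilde O(\sqrt T)$ remains attainable. With two or more, every such utility forces worst-case regret $\Omega(T^{3/5})$. Strongly concave utilities attain this exponent, while linear scalarization has minimax regret $\tilde\Theta(T^{2/3})$. A conflict-free learner that converges to the optimal utility exists for all such problem classes exactly when the utility is strictly quasi-concave. With two or more objectives, its worst-case rate is never better than $t^{-1/4}$. These results follow from upper and lower bounds in terms of one geometric modulus, which also quantify the benefit of tolerating conflicts. In contrast, a safe, conflict-free learner can converge at rate $\tilde O(t^{-1/2})$ to a constrained-Pareto optimal value whose utility is within any prescribed tolerance of the optimum.

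## 1 Introduction

An agent that learns while in service is often expected to remain safe and not to get worse at any of its tasks. Constrained multi-objective RL (CMORL) is a natural model for this. Kim et al. [1] proposed CoMOGA, which turns each objective into an improvement constraint so that no update conflicts with any objective. They analyze it with exact gradients. They also note that forbidding decreases may narrow the covered part of the constrained-Pareto (CP) front, and they suggest relaxing the requirement. This leaves open what conflict aversion costs when gradients are not exact, and how much a relaxation would recover.

We show that there is a cost, and that it comes from irreversibility. Suppose that two actions have mean rewards close to $(0.7,0.4)$ and $(0.4,0.7)$, and that the user weights both objectives equally. A conflict-free learner that has moved to one action can never move to the other. It must either wait below both until the data decide, or commit and risk a permanent loss. A single objective poses no such dilemma, because its values are totally ordered.

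Curvature in the preference reduces the cost but cannot remove it. For a strongly concave utility, two options whose utilities differ by $\epsilon$ can be $\sqrt\epsilon$ apart. Waiting costs $\sqrt\epsilon$ for $\epsilon^{-2}$ episodes, and a wrong commitment costs $\epsilon T$. The two balance at $T^{3/5}$.

We prove such bounds for every concave, strictly increasing utility, in tabular problems that satisfy the margin conditions of Assumption 3.2. The lower bounds apply to all algorithms, even if only their *mean* learning curves are required to be monotone. The upper bounds come from a model-based method, **Holdback**, which with high probability never violates a constraint. Holdback also addresses coverage: a suitable preference leads it, without conflict, to any CP optimal value that strictly dominates the initial one.

## 2 Related Work

**Conflict-Averse Optimization.** Common ascent directions [2] and methods that reduce gradient conflicts [3, 4] are widely used in multi-task learning. Quinton and Rey [5] study convergence of a non-conflicting aggregator on convex problems. Hu et al. [6] use non-conflict as a sufficient condition for convergence to Pareto stationarity. In CMORL, Gu et al. [7] bound the error of a randomly selected iterate. We are not aware of earlier lower bounds on the regret caused by keeping every objective monotone.

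**Multi-Objective and Constrained RL.** Without monotonicity, $\sqrt T$-type guarantees are known for concave utilities [8, 9] and for learning without constraint violations [10]. Recent work studies zero violation with several objectives [11], last-iterate guarantees [12], and coverage of the front [13, 14]. Specifying a Pareto point by a ray goes back to Kalai [15] and is used in [16]. Champsaur [17] showed that monotone planning procedures can reach the optima that dominate a status quo, in an economy without sampling noise.

**Monotone Learning.** Conservative policy iteration [18] improves one objective through policy mixtures. Conservative exploration [19, 20] compares the learner with a fixed baseline and retains $\sqrt T$ regret. The closest lower bounds are for bandits whose *actions* must form a monotone sequence, where regret $T^{3/4}$ arises [21]. Our constraint is on unknown *values*, and the exponent depends on the preference. The trade-off between waiting and irreversible commitment is classical [22].

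Our method borrows mixing with a safe policy from [10] and exploration by visitation maximizers from [23]. Theorem 4.4 adapts the perturbation argument of Ekeland and of Borwein and Preiss [24, 25].

## 3 Background

**Constrained Multi-Objective MDP.** We consider episodes of length $H$ from a fixed initial state, with finite state and action spaces $S$ and $A$. The state includes the time step, and $X=|S||A|$. Each step yields random rewards in $[0,1/H]^N$ and costs in $[0,1/H]^M$. Their distributions and the transitions are unknown.

A policy is a finite mixture of Markov policies, with the component drawn at the start of the episode. Let $J(\pi)$ and $J_C(\pi)$ be the expected total reward and cost vectors, and let $\mu^\pi(x)$ be the probability of visiting $x\in S\times A$. A policy is *feasible* if $J_C(\pi)\le d$. It is *CP optimal* if it is feasible and no feasible $\pi'$ has $J(\pi')\ge J(\pi)$ with $J(\pi')\ne J(\pi)$. The feasible values form a compact convex set.

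Throughout, $\|\cdot\|$ is the maximum norm. Vector inequalities are coordinatewise, and a scalar added to a vector is added to each coordinate.

**Preference.** A *utility* is a concave function $U:(0,1)^N\to\mathbb R$ that is strictly increasing in each coordinate. Let $U^*$ be its maximum over feasible values. A learner is given an initial policy $\pi_0$ and chooses $\pi_t$ for episode $t\ge1$ from the earlier episodes. We write
$$\mathrm{gap}_t=U^*-U(J(\pi_t)),\qquad \mathrm{Reg}(T)=\sum_{t=1}^T\mathrm{gap}_t .$$

**Definition 3.1 (Conflict-Free Learner).** A learner is *$(B,\delta)$-conflict-free* if, on every instance, with probability at least $1-\delta$ all its policies are feasible and
$$J(\pi_t)\ge J(\pi_s)-B\qquad\text{for all }0\le s<t .$$
It is *$\delta$-consistent* if, on every instance, $\mathrm{gap}_t\to0$ with probability at least $1-\delta$.

The gradient condition in [1] is the first-order form of the case $B=0$. A positive $B$ relaxes it. By an *instance* we mean a problem that satisfies the following assumption, for a known $\eta\in(0,1/20]$. Let $Y_\eta=[\eta,1-\eta]^N$.

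**Assumption 3.2 (Margins).**

- (a) $J(\pi)\in Y_\eta$ for every policy $\pi$.
- (b) $\mu^{\pi_0}(x)\ge\eta$ for every $x$.
- (c) $J_C(\pi_0)\le d-\eta$.
- (d) Some feasible $\pi^*$ with utility $U^*$ has $y^*:=J(\pi^*)\ge J(\pi_0)+\eta$.

Condition (b) lets the learner collect data before it risks a move, and (c) is Slater's condition. Condition (d) makes the optimum accessible, so the lower bounds are not caused by an unreachable target.

Positive constants $c,C$ depend only on $U,N,\eta$ and may change between occurrences. The notation $\tilde O$ also hides polynomial factors in $|S|,|A|,H$, and polylogarithmic factors in $M+2$, $1/\delta$, and the number of episodes.

## 4 Proposed Method

This section has four parts: **1)** a measure of the flatness of a preference, **2)** the construction of candidate policies, **3)** the update rule, and **4)** the upper and lower bounds.

### 4.1 Flatness of a Preference

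Call a pair $(a,b)$ *$\epsilon$-flat* if $U(a)-\epsilon\le U(z)\le U(a)$ for every $z$ on the segment $[a,b]$. Define
$$\psi_\eta(\epsilon)=\max\{\|a-b\|:\ a,b\in Y_\eta,\ (a,b)\text{ is }\epsilon\text{-flat}\}.$$
Since the feasible values form a convex set, $\psi=\psi_\eta$ satisfies
$$y\text{ a feasible value},\quad U(y)\ge U^*-\epsilon\quad\Longrightarrow\quad\|y-y^*\|\le\psi(\epsilon).\tag{1}$$

**Lemma 4.1.** For every utility and every $\eta\in(0,1/4]$:

1. There are $0<\ell\le L$ such that $U$ is $L$-Lipschitz on $Y_\eta$, and $U(y')-U(y)\ge\ell\|y'-y\|$ whenever $y\le y'$ in $Y_\eta$.
2. $0<\psi_\eta(\epsilon)\le\psi_\eta(\lambda\epsilon)\le\lambda\psi_\eta(\epsilon)$ for $\epsilon>0$ and $\lambda\ge1$.
3. If $N\ge2$, then $\psi_\eta(\epsilon)\ge c\sqrt\epsilon$ for $\epsilon\le1$.
4. If $U$ is constant on no nondegenerate segment in $Y_\eta$, then $\psi_\eta(\epsilon)\to0$ as $\epsilon\to0$.

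To evaluate estimates outside $Y_\eta$, the algorithm uses the concave $L$-Lipschitz extension $\max_{y'\in Y_\eta}\{U(y')-L\|y-y'\|\}$, which we also call $U$.

### 4.2 Candidate Policies

Holdback works in phases $j=1,2,\dots$. Fix $u_1\le\eta/16$ and put
$$u_j=2^{1-j}u_1,\qquad\epsilon_j=\frac{\eta u_j}2,\qquad\kappa=2X+\frac1\eta,\qquad\iota_j=\log\frac{8X(N+M+1)j^2}{\delta}.$$
Phase $j$ runs the current policy $p$ for $n_j=\lceil324H^3|S|X\kappa\iota_j/\epsilon_j^2\rceil$ episodes. These episodes define an empirical model, completed arbitrarily at unvisited pairs, with values $\hat J,\hat J_C$ and visitation probabilities $\hat\mu$. With $n(x)$ the number of visits to $x$ in the phase, set
$$\beta(x)=\min\Big\{2,\,3\sqrt{|S|\iota_j/n(x)}\Big\},\qquad W(\pi)=\sum_x\hat\mu^\pi(x)\beta(x).$$

Each phase uses a concave $L$-Lipschitz function $U_j$, equal to $U$ unless stated otherwise. Define
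$$F_j=\{\pi:\ W(\pi)\le\epsilon_j,\ \hat J_C(\pi)\le d+\epsilon_j\},$$
$$\Pi_j=\Big\{\pi\in F_j:\ U_j(\hat J(\pi))\ge\max_{\pi'\in F_j}U_j(\hat J(\pi'))-9Lu_j\Big\}.$$
For each $x$, let $\pi_{j,x}$ maximize $\hat\mu^\pi(x)$ over $\Pi_j$. Let $q_j$ be the uniform mixture of these $X$ policies.

### 4.3 Update Rule

Deploying $q_j$ could overshoot the optimum in some objective, and this could not be undone. Holdback therefore keeps some weight on the initial policy. Write $\pi^{[r]}$ for the mixture $r\pi_0+(1-r)\pi$.

The method starts from $p=\pi_0$ and $\rho=\eta/8$, and it takes radii $\rho_j\ge2u_j$ as input. At the end of phase $j$ it applies the following rule:
$$\text{if }\rho_j\le\rho/2,\quad\text{set }\rho\leftarrow\rho_j\text{ and then }p\leftarrow q_j^{[8\rho/\eta]}.\tag{2}$$
The default choices are $u_1=\eta/16$ and $\rho_j=\psi_\eta(12Lu_j)+2u_j$. The gain from reducing the weight of $\pi_0$ pays for replacing the old candidate by the new one.

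Two variants replace (2) from a chosen phase $k$ onward.

- **Commit.** At the end of phase $k$, choose $\pi\in\Pi_k$ with $\hat J(\pi)\ge\hat J(p)+2\rho$, and run $\pi^{[u_k]}$ forever.
- **Release.** At the end of each phase $j\ge k$, set $p\leftarrow q_j^{[u_j]}$.

### 4.4 Convergence Analysis

The regret is governed by
$$\mathcal R_\eta(T,B)=\sqrt T+\sup\Big\{\min\Big(\frac{\psi_\eta(\epsilon)}{\epsilon^2},\ \epsilon T\Big):\ 0<\epsilon\le1,\ \psi_\eta(\epsilon)>B\Big\},$$
where an empty supremum is zero. The two arguments of the minimum are the costs of waiting and of committing. Only decisions that are too large to reverse within the tolerance $B$ contribute.

**Theorem 4.2 (Regret).** Let $U$ be a utility, $T\ge1$, $B\ge0$, and $0<\delta\le1/100$. Consider learners that know $T$, under Assumption 3.2.

- (a) Some $(B,\delta)$-conflict-free learner has $\mathbb E\,\mathrm{Reg}(T)=\tilde O(\mathcal R_\eta(T,B/C))$ on every instance.
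- (b) If $N\ge2$, every $(B,\delta)$-conflict-free learner has $\mathbb E\,\mathrm{Reg}(T)\ge c\,\mathcal R_{5\eta}(T,CB)$ on some instance with one state and three actions. For $B=0$, this is at least $cT^{3/5}$.

A learner that runs indefinitely and must converge to the optimum cannot risk a wrong commitment, so it pays more.

**Theorem 4.3 (Consistency).** Let $U$ be a utility and $0<\delta\le1/100$, under Assumption 3.2.

- (a) Holdback is $(0,\delta)$-conflict-free. With probability at least $1-\delta$, it satisfies $\|J(\pi_t)-y^*\|=\tilde O(\psi_\eta(t^{-1/2}))$ for all $t$. It is $\delta$-consistent if $U$ is constant on no nondegenerate segment in $Y_\eta$.
- (b) Let $N\ge2$. For every $(0,\delta)$-conflict-free, $\delta$-consistent learner and every $t$, there is an instance on which, with probability at least $1/40$,
$$\mathrm{gap}_t\ge c\,\psi_{5\eta}(t^{-1/2})=\Omega(t^{-1/4}).$$
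- (c) If $U$ is constant on a nondegenerate segment in $Y_{5\eta}$ and $B\le c$, no learner is both $(B,\delta)$-conflict-free and $\delta$-consistent.

Thus consistent conflict-free learners exist for all margins $\eta$ if and only if $U$ is strictly quasi-concave.

**Remark.** The lower bounds hold even if every action's reward is observed in every episode. They also hold in the *average sense*: the learner only satisfies $\mathbb EJ(\pi_t)\ge\mathbb EJ(\pi_s)-B$ for $s<t$, consistency means $\mathbb E\,\mathrm{gap}_t\to0$, and Theorem 4.3(b) bounds $\mathbb E\,\mathrm{gap}_t$. The proofs cover both versions.

The slow rates are caused by insisting on the exact maximizer of $U$. Exact CP optimality can be had at the parametric rate.

**Theorem 4.4 (CP Optimality).** Under Assumption 3.2, for every utility $U$ and all $\xi,\delta\in(0,1)$, there is a $(0,\delta)$-conflict-free learner with the following property. With probability at least $1-\delta$, there is a CP optimal value $y_\infty$ with $U(y_\infty)\ge U^*-\xi$ and
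$$\|J(\pi_t)-y_\infty\|=\tilde O(t^{-1/2})\quad\text{for all }t.$$
The hidden constant depends on $\xi$.

A prescribed point can also be reached at this rate if the preference names its direction.

**Corollary 4.5 (Coverage).** Suppose that Assumption 3.2(a)–(c) holds, and let $y^*\ge J(\pi_0)+\eta$ be any CP optimal value. Given the preference $\omega=y^*/\|y^*\|$, a version of Holdback satisfies the following with probability at least $1-\delta$: all its policies are feasible, no objective ever decreases, and $\|J(\pi_t)-y^*\|=\tilde O(t^{-1/2})$ for all $t$.

A value that does not weakly dominate $J(\pi_0)$ cannot be approached without a conflict. The corollary therefore identifies the reachable part of the front, apart from values that tie with $J(\pi_0)$ in some objective. All proofs are in the appendices.

## 5 Practical Implementation

In the coordinates $\hat\mu^\pi$, the set $F_j$ is a polytope and $\Pi_j$ is convex. Given the radii, a phase requires $O(X)$ convex programs in $X$ variables, and there are $O(\log T)$ phases in $T$ episodes. If a required policy does not exist, the learner keeps $p$. This happens only on the failure event.

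> **Algorithm 1: Holdback**
>
> Set $p=\pi_0$ and $\rho=\eta/8$. For $j=1,2,\dots$:
> 1. Run $p$ for $n_j$ episodes and form the empirical model.
> 2. Compute $F_j$, $\Pi_j$, and $q_j$.
> 3. Apply rule (2), or the chosen variant.

## 6 Rates for Common Preferences

The table specializes the theorems and omits logarithms. The first row gives upper bounds. The other rows have $N\ge2$, and their upper and lower bounds match.

| Preference | $\psi(\epsilon)$ | Gap of a consistent learner, $B=0$ | Regret with tolerance $B$ |
|---|---|---|---|
| One objective | $\epsilon$ | $t^{-1/2}$ | $\sqrt T$ |
| Strongly concave, such as $\sum_i\omega_i\log y_i$ with $\omega>0$ | $\epsilon^{1/2}$ | $t^{-1/4}$ | $\sqrt T+\min(T^{3/5},B^{-3})$ |
| $\sum_i(y_i-\lvert y_i-\frac12\rvert^m/m)$, $m\ge2$ | $\epsilon^{1/m}$ | $t^{-1/(2m)}$ | $\sqrt T+\min(T^{\frac{2m-1}{3m-1}},B^{1-2m})$ |
| Linear, with positive weights | $1$ | No such learner | $T^{2/3}$ for $B\le c$ |

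In the two middle rows, uniform concavity gives $U(a)-U(b)\ge c\|a-b\|^m$ for flat pairs, with $m=2$ in the strongly concave case. The matching lower bounds on $\psi$ come from Lemma 4.1(3) and from segments in direction $e_1-e_2$ that start at the center of the cube.

For strongly concave utilities, a tolerance below order $T^{-1/5}$ does not improve the exponent, while order $T^{-1/6}$ restores $\sqrt T$. For linear scalarization, even a small constant tolerance does not improve it.

## 7 Conclusions and Limitations

With several objectives, conflict aversion makes progress irreversible. Under our margin conditions, this raises the regret exponent for every concave, strictly increasing utility, and it rules out consistent learning of linear preferences. Reaching the CP front remains possible at the parametric rate.

The bounds are worst-case and concern the dependence on $T$, $t$, and $B$. We have not optimized the dependence on the MDP size or on $\eta$, which can be small. For a general utility, the upper and lower bounds measure flatness on the different boxes $Y_\eta$ and $Y_{5\eta}$. A learner that knows $T$ and is judged only by its final policy can avoid the cost by waiting. Holdback is model-based, and matching its rates by gradient aggregation with function approximation remains open.

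## Appendix A. Toy Example

All the lower bounds use the following family. The constants $\ell,L$ are those of $Y_\eta$.

Fix an $\epsilon$-flat pair $a,b\in Y_{5\eta}$. Put $\Delta=4\epsilon/\ell$, assume $\Delta\le\eta$, and let
$$D=\min\Big\{\max_i(a_i-b_i)_+,\ \max_i(b_i-a_i)_+\Big\}.$$
Take $H=1$, zero costs, and $d=1$. There are three actions, whose reward coordinates are independent Bernoulli variables. Their mean vectors are
$$\text{instance }0:\ (\eta\mathbf 1,\ a,\ b-\Delta),\qquad\text{instance }1:\ (\eta\mathbf 1,\ a-\Delta,\ b).$$
Let $\pi_0=(1-2\eta,\eta,\eta)$, so that $J(\pi_0)\le3\eta$. Optimal policies avoid the first action and have value at least $4\eta$. Hence Assumption 3.2 holds in both instances.

**Values.** Write a policy as $(w,1-w-\lambda,\lambda)$, and put $z(\lambda)=a+\lambda(b-a)$. Its values in the two instances are
$$J^0=z(\lambda)-w(a-\eta)-\lambda\Delta,\qquad J^1=z(\lambda)-w(a-\eta-\Delta)-(1-\lambda)\Delta .$$
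In both instances,
$$z(\lambda)-w-\Delta\le J\le z(\lambda).\tag{3}$$
We have $a-\eta-\Delta\ge3\eta$ and $U(z(\lambda))\le U(a)$. The optimal utility is at least $U(a)$ in instance 0, and at least $U(b)\ge U(a)-\ell\Delta/4$ in instance 1. Lemma 4.1(1) gives
$$\mathrm{gap}^0\ge\ell(3\eta w+\lambda\Delta),\qquad\mathrm{gap}^1\ge\ell\big(3\eta w+(\tfrac34-\lambda)\Delta\big).\tag{4}$$

**Information.** Let $w_t,\lambda_t$ be the coordinates of $\pi_t$, and let $\mathbb E_i$ denote expectation in instance $i$. Even if all actions are observed, the KL divergence between the instances is at most $4N\Delta^2/\eta$ per episode. By Pinsker's inequality,
$$|\mathbb E_1\lambda_t-\mathbb E_0\lambda_t|\le\tfrac15\qquad\text{for }t\le n:=1+\Big\lfloor\frac{\eta}{50N\Delta^2}\Big\rfloor.\tag{5}$$

When $D>0$, put $v_t=\min(1,w_t/D)$ for a $(B,\delta)$-conflict-free learner. For a learner that is conflict-free in the average sense, put $v_t=w_t/D$.

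**Lemma A.1 (Wait or Commit).** Suppose that $\Delta+B\le D/20$ and $\delta\le1/100$. A conflict-free learner of either kind satisfies at least one of the following, over the episodes in which it runs:

- (I) $\max_i\mathbb E_iv_t>1/20$ for every $t\le n$.
- (II) $\mathbb E_1\lambda_t-\mathbb E_0\lambda_t\le1/2$ for every $t$.

A consistent learner cannot satisfy (II).

*Proof.* If $J(\pi_t)\ge J(\pi_s)-B$, then (3) gives
$$(\lambda_t-\lambda_s)(b-a)\ge-(w_s+\Delta+B).$$
One coordinate of $b-a$ is at least $D$, and another is at most $-D$. Hence $|\lambda_t-\lambda_s|\le w_s/D+1/20$. Using also $|\lambda_t-\lambda_s|\le1$ and taking expectations,
$$|\mathbb E_i\lambda_t-\mathbb E_i\lambda_s|\le\mathbb E_iv_s+\tfrac1{20}+\delta\qquad(s<t).\tag{6}$$
In the average sense, apply the same calculation to the mean policies. This gives (6) because $J$ is affine.

Suppose that (I) fails at some $s\le n$. Then (5) proves (II) for $t\le s$. For $t>s$, (5) and (6) bound the difference by $\frac15+2(\frac1{10}+\delta)<\frac12$.

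Finally, consistency and (4) imply $\limsup\mathbb E_0\lambda_t\le\delta$ and $\liminf\mathbb E_1\lambda_t\ge\frac34(1-\delta)$. These contradict (II). ∎

## Appendix B. Proofs

### B.1 Proof of Lemma 4.1

(1) A concave function on the open cube is Lipschitz on $Y_\eta$. By concavity, every coordinate difference quotient within $Y_\eta$ is at least
$$\ell=\min_{i,\ y\in Y_\eta}\frac{U(y+\eta e_i/2)-U(y)}{\eta/2}>0 .$$
Raise the coordinates one at a time.

(2) Short downward segments are flat, which gives positivity. Monotonicity is immediate. If $(a,b)$ is $\lambda\epsilon$-flat, concavity shows that $(a,a+(b-a)/\lambda)$ is $\epsilon$-flat.

(3) Fix all coordinates except the first two at $1/2$. By part (1) and concavity, the level curve through the center is locally the graph of a convex Lipschitz function on a fixed interval. Divide that interval into $K$ equal parts. On one part the slope changes by at most $C/K$, so the chord lies within $C/K^2$ of the curve. Thus $U$ varies by at most $C/K^2$ on a chord of length at least $c/K$. Let $a$ maximize $U$ on the chord, let $b$ be the endpoint farther from $a$, and take $K=\lceil\sqrt{C/\epsilon}\rceil$.

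(4) Otherwise, compactness gives a $0$-flat pair of distinct points. ∎

### B.2 Proofs of the Lower Bounds

We first choose the pair in Appendix A. Let $(a,b)$ attain $\psi_{5\eta}(\epsilon)$. Compare $U(a)$ and $U(b)$ with the utility of their coordinatewise minimum. Since $|U(a)-U(b)|\le\epsilon$, Lemma 4.1(1) gives
$$LD\ge\ell\,\psi_{5\eta}(\epsilon)-\epsilon.$$
By Lemma 4.1(3), there is a constant $\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$,
$$D\ge\frac{\ell}{2L}\psi_{5\eta}(\epsilon),\qquad\Delta\le\min(\eta,D/40).\tag{7}$$
Lemma A.1 therefore applies whenever $\epsilon\le\epsilon_0$ and $\psi_{5\eta}(\epsilon)>CB$, with $C=80L/\ell$.

**Theorem 4.2(b).** By (4), the sum of the two expected gaps in episode $t$ is at least
$$3\eta\ell(\mathbb E_0w_t+\mathbb E_1w_t)+\ell\Delta\big(\tfrac34-\mathbb E_1\lambda_t+\mathbb E_0\lambda_t\big).\tag{8}$$
Under (I), this is at least $cD$ for all $t\le\min(n,T)$, by (5) and $w_t\ge Dv_t$. Under (II), it is at least $\epsilon$ for all $t\le T$. Since $n\ge c/\epsilon^2$ and $D\ge c\epsilon$, one of the instances has
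$$\mathbb E\,\mathrm{Reg}(T)\ge c\min\big(\psi_{5\eta}(\epsilon)/\epsilon^2,\ \epsilon T\big).$$

Separately, take $\epsilon=c/\sqrt T$ small enough that $n\ge T$. Then (5) and (8) give regret at least $c\sqrt T$ for every learner. This also dominates the terms of $\mathcal R_{5\eta}$ with $\epsilon>\epsilon_0$, which are at most $\epsilon_0^{-2}$. For $B=0$, use $\epsilon=T^{-2/5}$ in the definition of $\mathcal R_{5\eta}$ together with Lemma 4.1(3). ∎

**Theorem 4.3(b).** Take $\epsilon=c/\sqrt t$ small enough that $\epsilon\le\epsilon_0$ and $n\ge t$. Consistency forces (I), so one instance has $\mathbb Ev_t>1/20$. When $v_t\le1$, this implies $v_t>1/40$, and hence $w_t>D/40$, with probability at least $1/40$. In the average sense it gives $\mathbb Ew_t>D/20$. Conclude with (4), (7), and Lemma 4.1(2)–(3). In instance 1, (4) loses at most $\epsilon$, which is negligible compared with $D\ge c\sqrt\epsilon$ once $\epsilon_0$ is small. ∎

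**Theorem 4.3(c).** Let $U$ be constant on $[a,b]$. Strict monotonicity gives $D>0$, and the pair is $\epsilon$-flat for every $\epsilon$. Suppose that a consistent learner is conflict-free with $B\le D/40$.

Consider the instance with $\Delta=0$. There $\mathrm{gap}_t\ge3\eta\ell w_t$, so consistency gives a finite $t$ with $\mathbb Ev_t\le1/40$. As $\epsilon\to0$, we have $n\to\infty$, and the laws of $\pi_t$ in instances 0 and 1 converge in total variation to its law for $\Delta=0$. Since $v_t$ is bounded, (I) fails for small $\epsilon$. Lemma A.1 now contradicts consistency. ∎

### B.3 Analysis of Holdback

**Lemma B.1 (Estimation).** With probability at least $1-\delta$, the following hold in every phase $j$ and for every policy $\pi$:

1. Every coordinate of $\hat J(\pi)$, $\hat J_C(\pi)$, and $\hat\mu^\pi$ has error at most $W(\pi)$.
2. If $\mu^\pi\le\kappa\mu^p$, where $p$ is the policy run in the phase, then $W(\pi)\le\epsilon_j$.

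*Proof.* Condition on the earlier phases. Given $n(x)$, the outcomes observed at $x$ are i.i.d. Let $\tau(x)$ be the total variation error of the estimated transition. By the Hoeffding, McDiarmid, and Chernoff inequalities, the following hold for all $x$, except with probability $\delta/(4j^2)$:

- Each mean reward and cost has error at most $\sqrt{\iota_j/n(x)}$.
- $\tau(x)\le2\sqrt{|S|\iota_j/n(x)}$.
- $n(x)\ge n_j\mu^p(x)/2$ whenever $n_j\mu^p(x)\ge8\iota_j$.

These failure probabilities sum to less than $\delta$. On the remaining event, each mean error plus $\tau(x)$ is at most $\beta(x)$, and
$$\beta(x)\le6\sqrt{|S|\iota_j/(n_j\mu^p(x))}.$$

By coupling step by step, the total variation distance between the true and empirical laws of the state-action sequence is at most $\sum_x\mu^\pi(x)\tau(x)$. By symmetry, it is also at most $\sum_x\hat\mu^\pi(x)\tau(x)$. Returns and visit indicators lie in $[0,1]$, so the second bound proves part (1).

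The sum of $\beta$ along a sequence lies in $[0,2H]$. The first bound and $\sum_x\sqrt{\mu^\pi(x)}\le\sqrt{XH}$ therefore give, when $\mu^\pi\le\kappa\mu^p$,
$$W(\pi)\le(1+2H)\sum_x\mu^\pi(x)\beta(x)\le18H\sqrt{|S|\iota_j\kappa XH/n_j}\le\epsilon_j.\qquad∎$$

From now on we work on this event. It holds for all policies at once, so we may apply it to policies chosen in hindsight.

Let $U_j^*$ be the maximum of $U_j$ over feasible values. Call a feasible policy $\pi^\dagger$ an *anchor up to phase $k$* if
$$U_j(J(\pi^\dagger))\ge U_j^*-6Lu_j\qquad\text{for all }j\le k.$$

**Lemma B.2 (Candidates).** Under rule (2) or Release:

1. If $\pi\in F_j$ and $u_j\le r\le1$, then $\pi^{[r]}$ is feasible. Moreover, $\|J(\pi^{[u_j]})-\hat J(\pi)\|\le2u_j$.
2. An anchor up to phase $k$ belongs to $\Pi_j$ for all $j\le k$.
3. If some feasible maximizer of $U_j$ is an anchor up to phase $j$, then every $\pi\in\Pi_j$ satisfies $U_j(J(\pi^{[u_j]}))\ge U_j^*-12Lu_j$.

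*Proof.* (1) We have $J_C(\pi)\le d+2\epsilon_j=d+\eta u_j$, so $J_C(\pi^{[r]})\le d+\eta(u_j-r)\le d$. Mixing with weight $u_j$ moves the value by at most $u_j$, and the estimation error is at most $\epsilon_j\le u_j$.

(2) Use induction on $j$. If the policy run in phase $j$ is $p=\pi_0$, then $\mu^{\pi^\dagger}\le\mu^p/\eta$. Otherwise $p=q_i^{[r]}$ for some $i<j$ and $u_i\le r\le1/2$. Since $\pi^\dagger\in\Pi_i$, the choice of $\pi_{i,x}$ gives
$$\mu^{\pi^\dagger}(x)\le\mu^{\pi_{i,x}}(x)+2\epsilon_i\le X\mu^{q_i}(x)+u_i\mu^{\pi_0}(x)\le2X\mu^p(x).$$
In both cases Lemma B.1 shows that $\pi^\dagger\in F_j$. By part (1), the maximum of $U_j(\hat J)$ on $F_j$ is at most $U_j^*+2Lu_j$. Since $U_j(\hat J(\pi^\dagger))\ge U_j^*-7Lu_j$, we get $\pi^\dagger\in\Pi_j$.

(3) By part (2), the maximum of $U_j(\hat J)$ on $F_j$ is at least $U_j^*-Lu_j$. The definition of $\Pi_j$ loses a further $9Lu_j$, and part (1) loses $2Lu_j$. ∎

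**Lemma B.3 (Holding Back).** Suppose that a vector $y^\dagger\ge J(\pi_0)+\eta/2$ satisfies $\|J(q_j)-y^\dagger\|\le\rho_j$ in every phase. Then rule (2) produces feasible policies and never decreases an objective. It maintains
$$J(p)\le y^\dagger-3\rho,\qquad\|J(p)-y^\dagger\|\le9\rho/\eta,$$
and $\rho\le2\rho_j$ after phase $j$.

*Proof.* Feasibility follows from Lemma B.2(1), since $8\rho_j/\eta\ge u_j$. With $r=8\rho/\eta$, we have
$$J(p)=y^\dagger-r\big(y^\dagger-J(\pi_0)\big)+e,\qquad\|e\|\le\rho.$$
This includes the initial policy, for which $r=1$ and $e=0$. Both displayed bounds follow. When $\rho$ is replaced by $\rho'\le\rho/2$, every objective increases by at least
$$4(\rho-\rho')-\rho-\rho'=3\rho-5\rho'>0.$$
The last claim follows directly from (2). ∎

We will also use a bound on the phase lengths. An episode $t$ in phase $j+1$ has $t\le\sum_{i\le j+1}n_i$ and $j=O(\log t)$. Hence
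$$u_j=\tilde O(t^{-1/2}).\tag{9}$$

### B.4 Proofs of Theorem 4.3(a), Corollary 4.5, and Theorem 4.2(a)

**Theorem 4.3(a).** Write $\psi=\psi_\eta$ and use the default parameters. The policy $\pi^*$ is an anchor up to every phase. By Lemma B.2(1), Lemma B.2(3), and (1), every $\pi\in\Pi_j$ satisfies
$$\|J(\pi^{[u_j]})-y^*\|\le\psi(12Lu_j).\tag{10}$$
Thus $\|J(q_j)-y^*\|\le\rho_j$, and Lemma B.3 applies with $y^\dagger=y^*$.

Lemma 4.1(2) gives $\rho_j\le C\psi(u_j)$. The error in phase $j+1$ is therefore at most $C\psi(u_j)$, which is $\tilde O(\psi(t^{-1/2}))$ by (9) and Lemma 4.1(2). The first phase has length $\tilde O(1)$ and is absorbed in this bound. Consistency follows because $\psi(u_j)\to0$ under Lemma 4.1(4). ∎

**Corollary 4.5.** The preceding proof does not use monotonicity of $U$. It applies to any concave Lipschitz function and any $\psi$ that satisfies (1) and the inequalities of Lemma 4.1(2). Write $y^*=s\omega$, so that $\omega\ge\eta$, and use
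$$U(y)=2\min_i\frac{y_i}{\omega_i}-\max_i\frac{y_i}{\omega_i}.$$
This function is concave and $(3/\eta)$-Lipschitz. CP optimality of $y^*$ gives $\min_iy_i/\omega_i\le s$ for every feasible value $y$. Hence $U^*=s$. If $U(y)\ge s-\epsilon$, then the smallest ratio is at least $s-\epsilon$ and the largest is at most $s+\epsilon$. Thus (1) holds with $\psi(\epsilon)=\epsilon$. ∎

**Theorem 4.2(a).** Run Holdback with confidence parameter $\min(\delta,1/T)$, so that the failure event contributes $O(1)$ to the expected regret. Fix $\epsilon\in(0,1]$, and let $k$ be the first phase with $u_k\le\epsilon$. Then $u_k\ge c\epsilon$. Since $\psi(u)/u$ is nonincreasing, the regret of the first $k$ phases is
$$\tilde O\Big(\sum_{j\le k}\psi(u_j)/u_j^2\Big)=\tilde O\big(\psi(\epsilon)/\epsilon^2\big).$$

*Commit.* We have $\rho\ge2u_k$, and $W(p)\le\epsilon_k$ by Lemma B.1(2). Lemma B.3 gives
$$\hat J(\pi^*)-\hat J(p)\ge3\rho-2\epsilon_k\ge2\rho,$$
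so the required policy $\pi$ exists. By Lemma B.2, the policy $\pi^{[u_k]}$ is feasible, has gap at most $12L\epsilon$, and satisfies
$$J(\pi^{[u_k]})\ge J(p)+2\rho-\epsilon_k-2u_k\ge J(p).$$
There is no conflict, and the remaining regret is $O(\epsilon T)$.

*Release.* Suppose that $\psi(\epsilon)\le B/C$, with $C$ large enough that $\rho_k\le B/2$. The earlier values are at most $y^*$ by Lemma B.3. The later policies are feasible, and their values lie within $B/2$ of $y^*$ by (10). Hence no objective falls more than $B$ below an earlier value. By concavity and Lemma B.2(3), the gap in phase $j+1>k$ is at most $12Lu_j$. By (9), the remaining regret is $\tilde O(\sqrt T)$.

*Choice of $\epsilon$.* Put $V=\mathcal R_\eta(T,B/C)\in[1,2T]$. By Lemma 4.1(2), the function $\psi(\epsilon)/\epsilon^2$ is continuous on $(0,1]$, is at least $\psi(1)/\epsilon$, and is at most one at $\epsilon=1$. Choose $\epsilon$ with $\psi(\epsilon)/\epsilon^2=V$. Then $\epsilon\ge c/T$, so $k=O(\log(2T))$.

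If $\psi(\epsilon)\le B/C$, use Release. Otherwise the definition of $V$ gives $\min(V,\epsilon T)<V$, so $\epsilon T<V$, and we use Commit. In both cases the regret is $\tilde O(V)$. ∎

### B.5 Proof of Theorem 4.4

We sharpen the utility around successive estimates of its maximizer. Double $L$, put $\theta_j=\ell/(4j^2)$, and set
$$u_1=\min\Big(\frac{\eta\ell}{80L},\frac{\xi}{6L}\Big),\qquad U_1=U,\qquad U_{j+1}(y)=U_j(y)-\theta_j\|y-z_j\|.$$
Here $z_j$ is the empirical value of a maximizer of $U_j(\hat J)$ on $F_j$. For $j=1$ only, the maximization has the additional constraint $\hat J(\pi)\ge\hat J(\pi_0)+\eta-2\epsilon_1$. Since $\sum_j\theta_j\le\ell/2$, every $U_j$ is concave and $L$-Lipschitz. Run Holdback with $\rho_1=\infty$ and $\rho_{j+1}=20Lu_j/\theta_j$.

**The optimal utilities change little.** We prove by induction that
$$U_{j+1}^*\ge U_j^*-3Lu_j.\tag{11}$$
Assume (11) for $j<k$. Let $y_k$ be a feasible value that maximizes $U_k$, with $y_1=y^*$. For $j\le k$,
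$$U_j(y_k)\ge U_k^*\ge U_j^*-6Lu_j.\tag{12}$$
A feasible policy with value $y_k$ is thus an anchor up to phase $k$, and it lies in $F_k$. For $k=1$ it also satisfies the additional constraint. Therefore
$$U_{k+1}(z_k)=U_k(z_k)\ge U_k^*-Lu_k.$$
By Lemma B.2(1), some feasible value is within $2u_k$ of $z_k$. This proves (11) for $j=k$.

**The candidates concentrate.** Suppose that a feasible value $y$ has $U_{j+1}(y)\ge U_{j+1}^*-12Lu_{j+1}$. Then (11) gives
$$\theta_j\|y-z_j\|=U_j(y)-U_{j+1}(y)\le9Lu_j.\tag{13}$$
By (12), this applies to every $y_k$ with $k>j$. Since $u_j/\theta_j\to0$, the sequence $y_k$ converges to a feasible value $y_\infty$, and $\|y_\infty-z_j\|\le9Lu_j/\theta_j$.

By Lemma B.2(3), inequality (13) also applies to $J(\pi^{[u_{j+1}]})$ for every $\pi\in\Pi_{j+1}$. Hence
$$\|J(q_{j+1})-y_\infty\|\le18Lu_j/\theta_j+u_{j+1}\le\rho_{j+1}.$$
The constraint on $z_1$ and the choice of $u_1$ give
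$$y_\infty\ge J(\pi_0)+\eta-3\epsilon_1-36Lu_1/\ell\ge J(\pi_0)+\eta/2 .$$
Lemma B.3 now applies with $y^\dagger=y_\infty$. It shows that the run is feasible and conflict-free. For $j\ge2$, the error in phase $j+1$ is $O(j^2u_j)=\tilde O(t^{-1/2})$. The first two phases are absorbed in the constant that depends on $\xi$.

**The limit is CP optimal.** The functions $U_j$ converge uniformly on $Y_\eta$ to a function $U_\infty$, and $y_\infty$ maximizes $U_\infty$ over feasible values. For $y\le y'$ in $Y_\eta$,
$$U_\infty(y')-U_\infty(y)\ge\Big(\ell-\sum_j\theta_j\Big)\|y'-y\|\ge\frac\ell2\|y'-y\|.$$
Thus no other feasible value dominates $y_\infty$. Finally, (12) with $j=1$ gives $U(y_\infty)\ge U^*-6Lu_1\ge U^*-\xi$. ∎
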